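\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\uni}{\mathcal{U}}
\newcommand{\aw}[1]{\mathtt{aw}_{#1}}
\newcommand{\acc}[1]{\mathtt{in}_{#1}}
\newcommand{\att}[2]{\mathtt{r}_{#1,#2}}
\newcommand{\Gor}{G_{\mathrm{or}}}
\newcommand{\Gxor}{G_{\mathrm{xor}}}

\begin{document}
\title{Succinctness of Argumentation Encodings through Unconditional Formula Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Succinctness is a main reason for encoding argumentation in the Dynamic Logic of Propositional Assignments (DL-PA), but the usual argument for it rests on unproved complexity assumptions. This paper gives unconditional bounds for propositional encodings over $n$ arguments that take the attack relation as input, use the connectives $\lnot,\land,\lor$, and have no auxiliary variables. The cubic formula of Yuste-Ginel and Herzig for complete semantics is optimal up to a constant factor. Grounded, preferred, semi-stable and stage semantics need length $\Omega(n^5/\log^3 n)$, and ideal and eager semantics need $\Omega(n^6/\log^3 n)$. The latter bound also holds for reasoning tasks on incomplete and control frameworks whose DL-PA formulas have length $O(n^2)$. Finally, for formulas that are invariant under renaming of arguments, the optimal number of distinct subformulas is $2^{\Theta(n)}$ under preferred, semi-stable, stage, ideal and eager semantics.
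\end{abstract}

\section{Introduction}

Argumentation frameworks (AFs) \cite{dung} reduce a debate to a directed graph, and a semantics selects the sets of arguments that can be accepted together. Since the work of Besnard and Doutre \cite{bd}, it has been common to describe these sets by logical formulas. When the graph is uncertain or subject to change, one formula has to serve for many graphs, so the attacks themselves become propositional variables.

Yuste-Ginel and Herzig \cite{yh}, building on \cite{dhp}, carry out this programme in the \emph{dynamic logic of propositional assignments} (DL-PA). They give polynomial encodings of nine semantics and of the main reasoning tasks for incomplete and control AFs. Every DL-PA formula has a propositional equivalent, so two questions arise: (i)~whether those of their encodings that are already propositional can be shortened; and (ii)~whether the others can be made propositional at little cost.

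Question (i) is about complete semantics, whose formula has length of order $n^3$ although it has only about $n^2$ variables. For question (ii), it is argued in \cite{yh} that preferred semantics has no polynomial propositional encoding, because of its place in the polynomial hierarchy. That argument needs an unproved separation of complexity classes. For none of the nine semantics do we know of an earlier unconditional bound above the trivial $\Omega(n^2)$.

This work makes three contributions. All of them concern propositional formulas over $\lnot,\land,\lor$ without auxiliary variables.
(1)~We show that the encodings of stable, naive and complete semantics in \cite{yh} have the length of the best propositional ones, up to a constant factor. Each of the other six is shorter than \emph{every} propositional encoding by a polynomial factor.
(2)~We show that for tasks involving uncertainty or control the gap is at least cubic, up to logarithms. Three is also the largest exponent that we know to have been proved for any function in NP \cite{hastad,tal,fmt}.
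(3)~We show that for five semantics the gap is exponential if the propositional formula treats all arguments alike.
Table~\ref{tab} collects the results on semantics.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Semantics & Length & Shortest Boolean & Fewest subformulas of\\
 & in \cite{yh} & encoding & a symmetric encoding\\
\midrule
stable, naive & $\Theta(n^2)$ & $\Theta(n^2)$ & polynomial\\
complete & $\Theta(n^3)$ & $\Theta(n^3)$ & polynomial\\
grounded & $\Theta(n^3)$ & $\Omega(n^5/\log^3 n)$ & polynomial\\
preferred, semi-stable & $\Theta(n^3)$ & $\Omega(n^5/\log^3 n)$ & $2^{\Theta(n)}$\\
stage & $\Theta(n^2)$ & $\Omega(n^5/\log^3 n)$ & $2^{\Theta(n)}$\\
ideal, eager & $\Theta(n^4)$ & $\Omega(n^6/\log^3 n)$ & $2^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\caption{Encodings over a universe of $n$ arguments.}\label{tab}
\end{table}

Section~\ref{sec:back} fixes notation and states the results that we borrow. Section~\ref{sec:sem} treats the nine semantics, Section~\ref{sec:unc} treats uncertainty and dynamics, and Section~\ref{sec:sym} treats symmetric encodings. Section~\ref{sec:final} discusses earlier work and what remains open. All proofs are in the Appendix.

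\section{Background}\label{sec:back}

We fix a universe $\uni$ of $n$ arguments and take $n$ to be sufficiently large. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

\subsection{Argumentation Frameworks and their Semantics}

An \textbf{AF} is a pair $(A,R)$ with $A\subseteq\uni$ and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by members of $E$. The \textbf{range} of $E$ is $E\cup E^+$. The set $E$ is \textbf{conflict-free} if $E\cap E^+=\emptyset$, and it \textbf{defends} $x$ if all attackers of $x$ lie in $E^+$. It is \textbf{admissible} if it is conflict-free and defends its members. We call $E$:
\begin{itemize}
\item \textbf{stable} ($st$) if it is conflict-free with range $A$;
\item \textbf{complete} ($co$) if it is conflict-free and equals the set of arguments it defends;
\item \textbf{grounded} ($gr$) if it is the least complete set;
\item \textbf{preferred} ($pr$) if it is a maximal admissible set;
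\item \textbf{naive} ($na$) if it is a maximal conflict-free set;
\item \textbf{semi-stable} ($se$), resp.\ \textbf{stage} ($stg$), if it is a complete, resp.\ conflict-free, set whose range is maximal among such sets;
\item \textbf{ideal} ($id$), resp.\ \textbf{eager} ($ea$), if it is the largest admissible set contained in every preferred, resp.\ semi-stable, set.
\end{itemize}
These sets are the \textbf{$\sigma$-extensions}, and $\sigma(A,R)$ denotes their collection. An argument is \textbf{credulously accepted} if it lies in an admissible set. An AF is \textbf{coherent} if all its preferred extensions are stable.

We use the following standard facts \cite{dung,bcg}. Stable extensions are semi-stable, and semi-stable extensions are preferred. If a stable extension exists, then the stable, semi-stable and stage extensions coincide. The grounded extension is reached from $\emptyset$ by repeatedly passing to the set of defended arguments. An acyclic AF has exactly one complete extension, which is stable; so on acyclic AFs all the semantics except $na$ agree.

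\subsection{Encodings and their Length}

As in \cite{yh}, there are variables $\aw x$, $\acc x$ and $\att xy$ for $x,y\in\uni$. A valuation $v$ determines
\begin{gather*}
A_v=\{x\mid \aw x\in v\},\qquad E_v=\{x\mid\acc x\in v\},\\
R_v=\{(x,y)\in A_v\times A_v\mid \att xy\in v\}.
\end{gather*}
A formula $\varphi$ is an \textbf{encoding} of $\sigma$ if, for all $v$, we have $v\models\varphi$ iff $E_v\in\sigma(A_v,R_v)$.

\textbf{Boolean formulas} are built from variables and constants with $\lnot,\land,\lor$. The connectives $\to$ and $\leftrightarrow$ are abbreviations, as they are in \cite{yh}. DL-PA adds modalities $[\alpha]$ and $\langle\alpha\rangle$, which quantify over the executions of a program $\alpha$ made of assignments and tests. The \textbf{length} of a formula is its number of occurrences of variables, including those inside programs. We write $L(f)$ for the least length of a Boolean formula for the function $f$, and $L_\sigma(n)$ for the least length of a Boolean encoding of $\sigma$. The second column of Table~\ref{tab} is read off from \cite[Table 1]{yh}.

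\subsection{Results from Complexity Theory and Combinatorics}

We rely on five published results. All implied constants are absolute.
\begin{itemize}
\item[(F1)] \cite{nech}; see \cite[Ch.~6]{jukna}. Let $Y_1,\dots,Y_k$ be disjoint sets of variables, on each of which $f$ depends. Let $s_i$ be the number of functions of $Y_i$ obtained from $f$ by fixing all other variables. Then every formula for $f$, even with arbitrary binary connectives, has length $\Omega(\sum_i\log s_i)$.
\item[(F2)] \cite{rs}. For every $k\ge2$, some function $f$ of $k$ variables has $L(f)=\Omega(2^k/\log k)$.
\item[(F3)] \cite{tal}, sharpening \cite{hastad}. Let $f'$ arise from $f$ by independently keeping each variable with probability $p$ and otherwise fixing it to a uniformly random value. Then the expectation of $L(f')$ is $O(p^2L(f)+p\sqrt{L(f)})$.
\item[(F4)] \cite[Theorem 5.2B]{dm}. Let $n>8$ and $1\le k\le n/4$. If a subgroup of $\mathrm{Sym}(\uni)$ has index less than $\binom nk$, then there is a set $S$ with $|S|<k$ such that the subgroup contains every even permutation fixing $S$ pointwise.
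\item[(F5)] \cite{boll}. There is $\eta>0$ such that, for all large even $m$, some simple 3-regular graph on $m$ vertices has at least $\eta|X|$ edges leaving each vertex set $X$ with $|X|\le m/2$.
\end{itemize}

\section{Argumentation Semantics in Propositional Logic}\label{sec:sem}

\subsection{Stable, Naive and Complete Semantics}

Let $\mathsf{ConFree}=\bigwedge_x(\acc x\to\aw x)\land\bigwedge_{x,y}\lnot(\acc x\land\acc y\land\att xy)$, where indices range over $\uni$. The encoding of complete semantics in \cite{yh} is\footnote{We have added the guard $\aw x$, which the arXiv version of \cite{yh} has for stable semantics but omits here. Without it, an unattacked argument outside $A_v$ would have to be accepted. The guard does not change the order of any length in Table~\ref{tab}.}
\[
\mathsf{ConFree}\land\bigwedge_x\Big(\aw x\to\Big(\acc x\leftrightarrow\bigwedge_y\big((\aw y\land\att yx)\to\bigvee_z(\acc z\land\att zy)\big)\Big)\Big).
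\]
Replacing $\leftrightarrow$ by $\to$ gives a formula for admissibility. That formula can be shortened to quadratic length by regrouping:
\[
\mathsf{ConFree}\land\bigwedge_y\Big(\big(\aw y\land\bigvee_x(\acc x\land\att yx)\big)\to\bigvee_z(\acc z\land\att zy)\Big).
\]
No such shortening exists for complete semantics.

\begin{theorem}\label{thm:co}
$L_{st}(n)$ and $L_{na}(n)$ are $\Theta(n^2)$, and $L_{co}(n)=\Theta(n^3)$. The same holds if arbitrary binary connectives are allowed.
\end{theorem}

\subsection{Useful Frameworks and Functions}

\paragraph{Templates.} A \textbf{template} $T$ is a set of arguments in which every ordered pair is labelled by $\bot$, $\top$ or a variable. An assignment $Z$ to the variables yields the AF $T(Z)$, whose attacks are the pairs with a true label. Suppose that $T$ has at most $n$ arguments and that $E$ is a fixed set of them. In an encoding of $\sigma$, we can substitute the labels for the attack variables of $T$, and suitable constants for all other variables. This does not increase the length, so
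\begin{equation}\label{eq:sub}
L_\sigma(n)\ \ge\ L\big(Z\mapsto[\,E\in\sigma(T(Z))\,]\big).
\end{equation}

\paragraph{Circuits.} Our circuits have NOT gates and AND and OR gates of unbounded fan-in. Their \textbf{size} is the number of inputs and gates. Any circuit can be rewritten with NOR gates at a constant-factor cost. To \textbf{attach} a circuit to an AF whose arguments serve as its inputs, we add one argument for each NOR gate and let the inputs of that gate attack it.

\begin{proposition}\label{prop:attach}
Let $D'$ result from attaching a circuit to a coherent AF $D$. For $E\in st(D)$, let $\hat E$ consist of $E$ and of the gates that are true when exactly the members of $E$ are true. Then $D'$ is coherent, and its preferred extensions are the sets $\hat E$.
\end{proposition}

\paragraph{Hiding the computation.} An encoding receives the candidate extension as input, and $\hat E$ reveals the value of every gate. To use \eqref{eq:sub} we need a candidate that does not depend on the computation. Given $D=(A,R)$ and $o\in A$, we define three AFs.
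\begin{itemize}
\item $D^{pr}$ adds to $D$ an argument $w$ and the attacks $(w,w)$, $(o,w)$, and $(w,x)$ for all $x\in A$.
\item $D^{*}$ adds to $D^{pr}$ an argument $u$ and the attacks $(o,u)$, and $(u,x)$ for all $x\in A$.
\item $D^{gr}$ has arguments $x$ and $\bar x$ for each $x\in A$. Its attacks are $(x,\bar y)$ and $(\bar x,y)$ for $(x,y)\in R$, together with $(\bar x,\bar x)$ and $(o,\bar x)$ for $x\in A$.
\end{itemize}
Each construction turns templates into templates.

\begin{proposition}\label{prop:hide}
Let $D=(A,R)$ be coherent, let $o\in A$, and let $\sigma\in\{se,stg,id,ea\}$. Then:
\begin{itemize}
\item $\emptyset\in pr(D^{pr})$ iff $o$ is not credulously accepted in $D$;
\item $\{u\}\in\sigma(D^{*})$ iff $o$ is not credulously accepted in $D$;
\item if $D$ is acyclic, then $A\in gr(D^{gr})$ iff $o$ is credulously accepted in $D$.
\end{itemize}
\end{proposition}

\paragraph{Hard functions.} We use variants of Andreev's function \cite{andreev}. Let $m=2^\lambda$ and $b=\lfloor m/(2\lambda)\rfloor$. By (F2), fix a function $f$ of $2\lambda$ variables with $L(f)=\Omega(m^2/\log\lambda)$. Fix disjoint sets $I_1,\dots,I_{2\lambda}\subseteq[m]$ of size $b$, and put
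\[
g(x_1,\dots,x_m)=f\Big(\bigoplus_{i\in I_1}x_i,\ \dots,\ \bigoplus_{i\in I_{2\lambda}}x_i\Big).
\]
For an $m\times m$ Boolean matrix $Z$, let $\rho_i$ be the parity of its $i$th row, and define
\[
\Gor(Z)=g\Big(\bigvee_jZ_{1j},\dots,\bigvee_jZ_{mj}\Big),\qquad \Gxor(Z)=g(\rho_1,\dots,\rho_m).
\]

\begin{proposition}\label{prop:hard}
The function $g$ has a circuit of size $O(m)$. Moreover, $L(\Gor)=\Omega(m^5/\log^3m)$ and $L(\Gxor)=\Omega(m^6/\log^3m)$.
\end{proposition}

The remaining task is to express these functions of $m^2$ variables with only $O(m)$ arguments.

\subsection{Grounded, Preferred, Semi-stable and Stage Semantics}

A single argument can test whether a row of $Z$ is zero, so $\Gor$ fits into an acyclic template with $O(m)$ arguments.

\begin{theorem}\label{thm:five}
For $\sigma\in\{gr,pr,se,stg\}$ we have $L_\sigma(n)=\Omega(n^5/\log^3n)$.
\end{theorem}

For these four semantics, a gap to the encodings of \cite{yh} remains when $\leftrightarrow$ and exclusive disjunction are taken as primitive.

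\begin{proposition}\label{prop:basis}
For $\sigma\in\{gr,pr,se,stg,id,ea\}$, every propositional encoding of $\sigma$ with arbitrary binary connectives has length $\Omega(n^4/\log n)$.
\end{proposition}

\subsection{Ideal and Eager Semantics}\label{sec:ideal}

A separate parity circuit for each row of $Z$ would take about $m^2$ arguments. Instead we let all rows share one circuit, which reads a different row in each preferred extension.

The \textbf{row reader} $B(Z)$ starts from \textbf{selectors} $s_1,\dots,s_m$, any two of which attack each other. We attach NOR gates $y_1,\dots,y_m$, where $s_i$ attacks $y_j$ iff $Z_{ij}=1$. We then attach a fixed circuit of size $O(m)$ with outputs $q_{i,c}$, for $i\in[m]$ and $c\in\{0,1\}$. The output $q_{i,c}$ says that $s_i$ is true and that the number of false $y_j$ is not congruent to $c$ modulo~2. The outputs attack nothing.

By Proposition~\ref{prop:attach}, $B(Z)$ is coherent and has exactly $m$ preferred extensions $E_1,\dots,E_m$, where $s_i\in E_i$. In $E_i$, the gate $y_j$ is false iff $Z_{ij}=1$. Therefore
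\begin{equation}\label{eq:reader}
q_{i,c}\in E_k\quad\text{iff}\quad k=i\text{ and }c\ne\rho_i.
\end{equation}
No single extension contains information about more than one row. Ideal and eager semantics, however, intersect many extensions, and this lets us feed all $m$ parities into $g$.

\begin{theorem}\label{thm:six}
For $\sigma\in\{id,ea\}$ we have $L_\sigma(n)=\Omega(n^6/\log^3n)$.
\end{theorem}

\section{The Cost of Uncertainty and Dynamics}\label{sec:unc}

We only need frameworks without uncertain attacks. An \textbf{incomplete AF} \cite{iaf} then consists of disjoint sets $A^F$ and $A^?$ of fixed and uncertain arguments, and an attack relation on their union. Its \textbf{completions} are the AFs induced on $A^F\cup X$ for $X\subseteq A^?$. A \textbf{control AF} \cite{caf} has a third set $A^C$ of control arguments, which may also take part in attacks. Its completions under a \textbf{configuration} $C\subseteq A^C$ are the AFs induced on $A^F\cup C\cup X$ for $X\subseteq A^?$. For $a\in A^F$, we consider four tasks from \cite{yh}.

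\begin{center}
\begin{tabular}{|l|p{0.72\textwidth}|}
\hline
$\sigma$-PSA & Is there a completion all of whose $\sigma$-extensions contain $a$?\\ \hline
$\sigma$-NCA & Does every completion have a $\sigma$-extension containing $a$?\\ \hline
$\sigma$-NSCon & Is there a configuration under which all $\sigma$-extensions of all completions contain $a$?\\ \hline
$\sigma$-NCCon & Is there a configuration under which every completion has a $\sigma$-extension containing $a$?\\ \hline
\end{tabular}
\end{center}

The \textbf{associated valuation} of such a framework consists of $\aw x$ for $x\in A^F$ and $\att xy$ for all attacks $(x,y)$. Fix the sets of arguments and the query $a$. A formula \textbf{decides} a task if, for every attack relation, it is true at the associated valuation exactly when the answer is yes. For example, by \cite[Proposition 3]{yh}, $\sigma$-PSA is decided by
\begin{equation}\label{eq:psa}
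\langle\mathsf{makeComp}\rangle[\mathsf{makeExt}^\sigma]\,\acc a .
\end{equation}
Here $\mathsf{makeComp}$ makes true some of the $\aw x$ with $x\in A^?$. The program $\mathsf{makeExt}^\sigma$ assigns arbitrary values to the $\acc x$ and then tests the encoding of $\sigma$. For $\sigma=st$, this formula and its analogues for the other three tasks have length $\Theta(n^2)$.

\begin{theorem}\label{thm:unc}
For each of the following tasks, the sets of arguments and the query can be chosen within $\uni$ so that every Boolean formula deciding the task has length $\Omega(n^6/\log^3n)$:
\begin{itemize}
\item $\sigma$-PSA and $\sigma$-NCA, for $\sigma\in\{st,pr,se,stg\}$;
\item $\sigma$-NSCon and $\sigma$-NCCon, for $\sigma\in\{st,co,gr,pr,se,stg,id,ea\}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
There are formulas of the form \eqref{eq:psa}, with $\sigma=st$ and of arbitrarily large length $\ell$, all of whose Boolean equivalents have length $\Omega(\ell^3/\log^3\ell)$.
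\end{corollary}

\section{Symmetric Encodings}\label{sec:sym}

The bounds so far allow a formula to exploit the names of arguments in any way. The propositional encodings of \cite{yh} do not use this freedom, since their conjunctions and disjunctions range over the whole universe.

In this section, $\bigwedge$ and $\bigvee$ apply to finite \emph{sets} of formulas. A permutation $\pi$ of $\uni$ acts on formulas and valuations by renaming the indices of variables. A Boolean formula $\varphi$ is \textbf{symmetric} if $\pi\varphi=\varphi$ for every $\pi$. Let $S_\sigma(n)$ be the least number of \emph{distinct} subformulas of a symmetric Boolean encoding of $\sigma$. A repeated subformula counts once, so abbreviations can be reused at no cost.

\begin{theorem}\label{thm:sym}
For $\sigma\in\{st,na,co,gr\}$ we have $S_\sigma(n)=O(n^3)$. For $\sigma\in\{pr,se,stg,id,ea\}$ we have $S_\sigma(n)=2^{\Theta(n)}$.
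\end{theorem}

For symmetric formulas, the claim of \cite{yh} about preferred semantics thus holds unconditionally. Listing all sets of arguments is optimal up to the constant in the exponent.

\section{Discussion, Related Work and Future Directions}\label{sec:final}

We have determined which of the nine encodings of \cite{yh} have a Boolean equivalent of the same order of length. They are exactly those of stable, naive and complete semantics.

\paragraph{Succinctness in argumentation.} The closest earlier work that we know is by Dunne \cite{dunne02}. He asks for short formulas describing the preferred extensions of a \emph{given} AF, and notes that counting cannot yield more than $n^2/\log n$. Our bounds concern one formula for all AFs and do not settle his question. Lifschitz and Razborov \cite{lr} separate logic programs from propositional formulas under a complexity assumption. Mahmood et al.\ \cite{mhgf} bound the possible improvement of clique-width-aware encodings under the exponential time hypothesis.

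\paragraph{Origin of the methods.} The general lower-bound techniques are not ours. Proposition~\ref{prop:hard} follows Andreev and H{\aa}stad \cite{andreev,hastad}. Filmus, Meir and Tal \cite{fmt} fit an Andreev-type function into another restricted model, namely constant-depth circuits. A nearly cubic gap between DL-PA and Boolean formulas can already be derived from Andreev's function; Corollary~\ref{cor} shows that the formulas of \cite{yh} themselves exhibit one. The subfunction count in Theorem~\ref{thm:co} resembles that of Kane and Williams \cite{kw}. Theorem~\ref{thm:sym} applies the support method for symmetric circuits \cite{ad,dw} to parity gadgets in the style of \cite{cfi}.

On the argumentation side, $D^{pr}$ and $D^*$ are variants of standard hardness gadgets going back to \cite{dt}. The passage from preferred to semi-stable extensions is from \cite{dvw}, and the link between ideal semantics and parallel acceptance queries is from \cite{dunne09}. What we add are embeddings that use only linearly many arguments, in particular the shared row reader. The exponents five and six depend on this economy.

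\paragraph{Auxiliary variables.} Encodings for SAT solvers usually introduce auxiliary variables, which are read existentially. Our bounds do not apply to them. For instance, naming the $n$ formulas $\bigvee_z(\acc z\land\att zy)$ gives the familiar quadratic encoding of complete semantics. Theorem~\ref{thm:co} shows that this saving is impossible without new variables.

\paragraph{Remaining gaps.} We do not claim that Theorems~\ref{thm:five}, \ref{thm:six} and \ref{thm:unc} are tight, and the true lengths are presumably superpolynomial. An exponent above six in Theorem~\ref{thm:five} would give a supercubic formula lower bound for a function in coNP. A more accessible question is whether its exponent can be raised from five to six.

\section*{Appendix}

Every template below has at most $Cm$ arguments, for an absolute constant $C$. When applying a template, we take $m$ to be the largest power of two with $Cm\le n$, so that $m=\Theta(n)$.

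\medskip\noindent[\textbf{Theorem \ref{thm:co}}]
\begin{proof}
Stable and naive semantics have the quadratic encodings
\begin{gather*}
\mathsf{ConFree}\land\bigwedge_x\Big((\aw x\land\lnot\acc x)\to\bigvee_y(\acc y\land\att yx)\Big),\\
\mathsf{ConFree}\land\bigwedge_x\Big((\aw x\land\lnot\acc x)\to\Big(\att xx\lor\bigvee_y\big(\acc y\land(\att xy\lor\att yx)\big)\Big)\Big).
\end{gather*}
Under both semantics, $\uni$ is an extension of $(\uni,\emptyset)$ and ceases to be one when any attack is added. So all $n^2$ attack variables occur in every encoding.

The upper bound for $co$ is the formula in Section~\ref{sec:sem}. For the lower bound, let $m=\lfloor n/3\rfloor$ and take distinct arguments $x_i,y_i,z_i$ for $i\in[m]$. We apply (F1) to the disjoint sets $Y_i=\{\att{z_i}{y_j}\mid j\in[m]\}$.

Fix $i$ and a family $\{C_1,\dots,C_m\}$ of $m$ distinct subsets of $[m]$, each of size $\lfloor m/2\rfloor$. Fix the variables outside $Y_i$ as follows. The set $A_v$ consists of our $3m$ arguments, and $E_v=\{z_1,\dots,z_m\}$. Each $y_j$ attacks itself and every $x_k$ with $j\in C_k$. There are no other attacks outside $Y_i$. An assignment to $Y_i$ then amounts to the set $J$ of those $j$ for which $z_i$ attacks $y_j$.

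The members of $E_v$ are unattacked, so $E_v$ is admissible. It defends no $y_j$: for $j\in J$ the attack from $z_i$ is unanswered, and for $j\notin J$ the self-attack is unanswered. It defends $x_k$ iff $C_k\subseteq J$. Hence $E_v$ is complete iff $J$ includes no $C_k$.

The minimal sets $J$ rejected by this function are exactly the $C_k$, so different families give different functions. Since $\binom{m}{\lfloor m/2\rfloor}\ge2^m/(m+1)$, we obtain
\[
s_i\ \ge\ \binom{\binom{m}{\lfloor m/2\rfloor}}{m}\ \ge\ \Big(\frac{2^m}{m(m+1)}\Big)^m=2^{\Omega(m^2)}.
\]
By (F1), the length is $\Omega(m^3)$.
\end{proof}

\noindent[\textbf{Proposition \ref{prop:attach}}]
\begin{proof}
No gate attacks an argument of $D$, and a gate lies in $\hat E$ iff none of its attackers does. So each $\hat E$ is stable. It remains to show that every admissible set $S$ of $D'$ is contained in some $\hat E$.

The part of $S$ in $D$ is admissible in $D$. By coherence it lies in a stable extension $E$ of $D$. We claim that $x\in S$ implies $x\in\hat E$, and that $x\in S^+$ implies $x\notin\hat E$. This holds for the arguments of $D$, and we proceed through the gates in topological order. If $x\in S^+$, then some attacker of $x$ lies in $S$, hence in $\hat E$, and so $x\notin\hat E$. If $x\in S$, then all its attackers lie in $S^+$, hence outside $\hat E$, and so $x\in\hat E$.
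\end{proof}

\noindent[\textbf{Proposition \ref{prop:hide}}]
\begin{proof}
Suppose that $o$ is credulously accepted in $D$. By coherence it lies in a stable extension $E$ of $D$. As $o$ attacks the new arguments, $E$ is stable in both $D^{pr}$ and $D^*$. So $\emptyset$ is not preferred in $D^{pr}$. In $D^*$, all semi-stable and stage extensions are stable, whereas $\{u\}$ does not attack $w$. The ideal and eager extensions are contained in $E$, which omits $u$. Hence $\{u\}\notin\sigma(D^*)$.

Suppose that $o$ is not credulously accepted in $D$. An admissible set of $D^{pr}$ or $D^*$ omits $w$. If it meets $A$, it must attack $w$, so it contains $o$ and omits $u$. It is then an admissible set of $D$ containing $o$, which is impossible. Thus $\emptyset$ is the only admissible set of $D^{pr}$, and the admissible sets of $D^*$ are $\emptyset$ and $\{u\}$. Being the only preferred extension of $D^*$, the set $\{u\}$ is semi-stable, ideal and eager. Its range misses only $w$, and $D^*$ has no stable extension, so it is also a stage extension.

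For the third item, compute the grounded extensions of $D$ and $D^{gr}$ by iteration from $\emptyset$. The iterates are conflict-free, so they contain no $\bar x$. A set $S\subseteq A\setminus\{o\}$ attacks $\bar x$ in $D^{gr}$ iff it attacks $x$ in $D$. It therefore defends the same members of $A$ in both AFs, and the two iterations agree up to the first iterate containing $o$.

If there is no such iterate, then the grounded extension of $D^{gr}$ omits $o$ and differs from $A$. If there is one, it attacks every $\bar x$, so all later iterates in $D^{gr}$ equal $A$. Finally, in the acyclic $D$, an argument is credulously accepted iff it lies in the grounded extension.
\end{proof}

\noindent[\textbf{Proposition \ref{prop:hard}}]
\begin{proof}
The $2\lambda$ parities in $g$ take $O(m)$ gates in total. For $\alpha,\beta\in\{0,1\}^\lambda$, let the AND gate $\mathit{row}_\alpha$ say that the first $\lambda$ parities spell $\alpha$, and let $\mathit{col}_\beta$ say that the last $\lambda$ spell $\beta$. Then
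\[
g=\bigvee_\beta\Big(\mathit{col}_\beta\land\bigvee_{\alpha:\,f(\alpha,\beta)=1}\mathit{row}_\alpha\Big),
\]
which uses $O(m)$ gates.

For $t\ge b$, let $f_t$ be $f$ applied to the parities of $2\lambda$ disjoint blocks of $t$ variables. Apply (F3) to $f_t$ with $p=\ln(4\lambda)/t$, which is less than 1 for large $m$. A given block loses all its variables with probability at most $e^{-pt}=1/(4\lambda)$. So with probability at least $1/2$ every block keeps a variable. In that case, fixing further variables gives $f$ up to negation of inputs. With $X=p^2L(f_t)$, it follows that $L(f)=O(X+\sqrt X)$. Since $L(f)$ tends to infinity, $X=\Omega(L(f))$, that is,
\[
L(f_t)=\Omega(m^2t^2/\log^3\lambda).
\]
Apart from unused variables, $g$ is $f_b$ and $\Gxor$ is $f_{bm}$. As $b=\Theta(m/\lambda)$ and $\log^3\lambda=O(\lambda)$, we get $L(g)=\Omega(m^4/\lambda^3)$ and $L(\Gxor)=\Omega(m^6/\lambda^3)$.

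Setting all columns of $Z$ but one to zero turns $\Gor$ into $g$ of the remaining column. So a formula for $\Gor$ has at least $L(g)$ occurrences of variables from each column, and $L(\Gor)\ge m\,L(g)$.
\end{proof}

\noindent[\textbf{Theorem \ref{thm:five}}]
\begin{proof}
Take unattacked arguments $c_1,\dots,c_m$ and arguments $e_1,\dots,e_m$, where $c_j$ attacks $e_i$ iff $Z_{ij}=1$. Thus $e_i$ is accepted iff row $i$ is zero. Attach a circuit of size $O(m)$ whose output $o$ computes $g(\lnot e_1,\dots,\lnot e_m)$. The resulting AF is acyclic for every $Z$, and $o$ is credulously accepted iff $\Gor(Z)=1$.

For each of the four semantics, Proposition~\ref{prop:hide} now provides a template with $O(m)$ arguments and a fixed set $E$ such that the function in \eqref{eq:sub} is $\Gor$ or its negation. Proposition~\ref{prop:hard} gives the bound.
\end{proof}

\noindent[\textbf{Proposition \ref{prop:basis}}]
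\begin{proof}
Start from the $c_j$ and $e_i$ of the previous proof. Attach gates for the $2\lambda$ bits $\bigvee_{i\in I_k}\lnot e_i$, and gates $\mathit{row}_\alpha$ and $\mathit{col}_\beta$ for these bits as before. Take $m^2$ new variables $W_{\alpha\beta}$, and add arguments $d_\beta$ such that $\mathit{row}_\alpha$ attacks $d_\beta$ iff $W_{\alpha\beta}=1$. Finally attach $o=\bigvee_\beta(\mathit{col}_\beta\land\lnot d_\beta)$. This template is acyclic and has $O(m)$ arguments. The argument $o$ is accepted iff $W_{\alpha\beta}=1$ for the pair $(\alpha,\beta)$ spelled by the $2\lambda$ bits.

Each bit is the disjunction of its own $bm$ variables of $Z$. For $r\in[bm]$, let $Y_r$ consist of the $r$th variable of each bit. Setting the rest of $Z$ to zero and varying $W$ produces all $2^{m^2}$ functions of $Y_r$. By (F1), the acceptance of $o$ needs length $\Omega(bm\cdot m^2)=\Omega(m^4/\log m)$. The substitution behind \eqref{eq:sub} works for any connectives, so Proposition~\ref{prop:hide} transfers this bound to the six semantics.
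\end{proof}

\noindent[\textbf{Theorem \ref{thm:six}}]
\begin{proof}
We build a template $F$ with $O(m)$ arguments such that the ideal extension of $F(Z)$ is empty iff $\Gxor(Z)=0$.

\emph{Construction.} Push the negations in the circuit for $g$ to the inputs, which at most doubles its size. This gives a circuit of AND and OR gates with inputs $p_{i,c}$, standing for ``$x_i=c$''. Let $P$ be the set of its inputs and gates, and let $o\in P$ be its output. Call a member of $P$ \emph{true} if it evaluates to true on $(\rho_1,\dots,\rho_m)$.

Add the members of $P$ to $B(Z)$ as new arguments, with no attacks among them. Let $p_{i,c}$ and $q_{i,c}$ attack each other. To say that $x$ \emph{needs} a set $K$ means that $x$ is attacked by a new argument $\kappa_K$, called a \emph{guard}, whose attackers are itself and the members of $K$. Guards lie in no conflict-free set, and a conflict-free set attacks $\kappa_K$ iff it meets $K$. We impose the following needs:
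\begin{itemize}
\item an AND gate needs $\{y\}$ for each of its inputs $y$;
\item an OR gate needs the set of its inputs;
\item every member of $P$ needs $\{o\}$;
\item every argument of $B(Z)$ that is not a selector needs $\{s_1,\dots,s_m\}$.
\end{itemize}
Arguments that need the same set share one guard. So there are at most $2|P|+1$ guards, and the resulting template $F$ has $O(m)$ arguments.

\emph{Credulous acceptance.} Each $E_i$ is admissible in $F(Z)$, because it contains a selector and each $q_{i,c}$ defends itself against $p_{i,c}$. Conversely, let $S$ be admissible in $F(Z)$. Its members outside $B(Z)$ lie in $P$. Within $B(Z)$ they attack only arguments $q_{i,c}$, and these attack nothing in $B(Z)$. So the part of $S$ in $B(Z)$ is admissible in $B(Z)$. By \eqref{eq:reader},
\begin{equation}\label{eq:cred}
q_{i,c}\text{ is credulously accepted in }F(Z)\quad\text{iff}\quad p_{i,c}\text{ is not true.}
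\end{equation}

\emph{The case $\Gxor(Z)=1$.} Let $T$ be the set of true members of $P$. It contains $o$, is conflict-free, and meets every set needed by one of its members. Each $p_{i,c}\in T$ defends itself against $q_{i,c}$. So $T$ is admissible. Its attackers are guards and the arguments $q_{i,\rho_i}$, and by \eqref{eq:cred} none of them is credulously accepted.

Let $E$ be a preferred extension. Then $E$ does not attack $T$. Nor does $T$ attack $E$, since $E$ would have to attack $T$ in return. Hence $E\cup T$ is admissible, and $T\subseteq E$ by maximality. The ideal extension therefore contains $T$ and is not empty.

\emph{The case $\Gxor(Z)=0$.} Let $I$ be the ideal extension. It is contained in every preferred extension, so no credulously accepted argument attacks it. Each selector is attacked by another one, so $I$ contains no selector. By the last kind of need, $I$ contains no argument of $B(Z)$.

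By \eqref{eq:cred}, every input $p_{i,c}\in I$ is true. By induction along the circuit, using the first two kinds of need, every gate in $I$ is true. So $o\notin I$, and the third kind of need gives $I\cap P=\emptyset$. Thus $I=\emptyset$.

\emph{Eager semantics.} For each argument $x$ of $F$, add an argument $x'$ with the attacks $(x,x')$ and $(x',x')$. The admissible sets do not change, and $x'$ is in the range of an admissible set iff $x$ belongs to that set. So inclusion between ranges of admissible sets is equivalent to inclusion between the sets. The semi-stable extensions of the enlarged AF are therefore the preferred extensions of $F(Z)$, and its eager extension is the ideal extension of $F(Z)$.

In both cases, \eqref{eq:sub} with $E=\emptyset$ and Proposition~\ref{prop:hard} give the bound.
\end{proof}

\noindent[\textbf{Theorem \ref{thm:unc} and Corollary \ref{cor}}]
\begin{proof}
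Add unattacked arguments $h_1,\dots,h_m$ to $B(Z)$, and attach a circuit of size $O(m)$ with the outputs
\[
a=g(h_1,\dots,h_m)\land\lnot\bigvee_i\big((q_{i,1}\land h_i)\lor(q_{i,0}\land\lnot h_i)\big),\qquad a'=\lnot a .
\]
An absent argument acts on the gates as a false input. Let $x\in\{0,1\}^m$ record which $h_i$ are present. By \eqref{eq:reader}, when $s_i$ is the only true selector, $a$ is true iff $g(x)=1$ and $x_i=\rho_i$. Consequently
\begin{equation}\label{eq:ea}
\Gxor(Z)=1\quad\text{iff}\quad\text{there is $x$ such that $a$ is true for every }i\in[m].
\end{equation}

For the first item, let $A^?=\{h_1,\dots,h_m\}$ and let all other arguments be fixed. By Proposition~\ref{prop:attach}, each completion is coherent and has one preferred extension for each selector. These are also its stable, semi-stable and stage extensions. By \eqref{eq:ea}, the answer to $\sigma$-PSA for $a$ is yes iff $\Gxor(Z)=1$. Likewise, the answer to $\sigma$-NCA for $a'$ is yes iff $\Gxor(Z)=0$.

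For the second item, keep an attack $(s_i,s_j)$ only if $i<j$. Let $A^C=\{h_1,\dots,h_m\}$ and $A^?=\{s_1,\dots,s_{m-1}\}$, and let all other arguments be fixed. Every completion is now acyclic, so the eight semantics give it the same single extension. The only selector in that extension is the first one present, and each selector is first in some completion. By \eqref{eq:ea}, both controllability tasks for $a$ have answer yes iff $\Gxor(Z)=1$.

In all cases, the associated valuation gives $\att{s_i}{y_j}$ the value $Z_{ij}$ and is otherwise independent of $Z$. So a formula deciding the task restricts to a formula for $\Gxor$ or its negation, and Proposition~\ref{prop:hard} applies. The corollary follows because \eqref{eq:psa} has length $\Theta(n^2)$ for $\sigma=st$.
\end{proof}

\noindent[\textbf{Theorem \ref{thm:sym}}]
\begin{proof}
\emph{Upper bounds.} The encodings of $st$, $na$ and $co$ displayed above are symmetric. For $gr$, put $\gamma^0_x=\bot$ and
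\[
\gamma^{k+1}_x=\aw x\land\bigwedge_y\Big((\aw y\land\att yx)\to\bigvee_z(\gamma^k_z\land\att zy)\Big).
\]
The formula $\gamma^k_x$ says that $x$ lies in the $k$th iterate from $\emptyset$. So $\bigwedge_x(\acc x\leftrightarrow\gamma^n_x)$ is a symmetric encoding with $O(n^3)$ distinct subformulas.

Each of the other five semantics is defined with a fixed number of quantifiers over arguments and sets of arguments. Replace these quantifiers by conjunctions and disjunctions over $\uni$ and $2^{\uni}$. Replace equalities, and memberships in quantified sets, by their truth values. The result is a symmetric encoding with $2^{O(n)}$ subformulas.

\emph{The frameworks for the lower bound.} Let $m$ be the largest even number with $14m+3\le n$, and let $\Gamma$ be a graph on $m$ vertices as in (F5). Sums of bits are taken modulo~2. For a map $c$ from the vertices of $\Gamma$ to $\{0,1\}$, define the AF $D_c$ as follows.
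\begin{itemize}
\item Each edge $e$ has two arguments $e^0,e^1$, which attack each other.
\item For each vertex $t$ and each assignment $a$ of bits to the three edges at $t$, there is an argument $(t,a)$. It is attacked by $e^{a(e)+1}$ for each of these edges $e$.
\item An argument $o$ is attacked by those $(t,a)$ with $\sum_ea(e)\ne c(t)$.
\end{itemize}
By Proposition~\ref{prop:attach}, $D_c$ is coherent, and its preferred extensions correspond to the assignments of bits to all edges. Such an extension contains $o$ iff the bits at each vertex $t$ sum to $c(t)$. Hence $o$ is credulously accepted when $c=0$. It is not credulously accepted when $c$ is the indicator of a single vertex, because summing over all vertices counts each edge twice.

Let $v_c$ be the valuation that represents $D_c^{pr}$ with candidate $\emptyset$ if $\sigma=pr$, and $D_c^*$ with candidate $\{u\}$ otherwise. All variables that mention other arguments are false in $v_c$. We write $v_t$ when $c$ is the indicator of $t$. By Proposition~\ref{prop:hide}, an encoding of $\sigma$ is false at $v_0$ and true at every $v_t$.

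These AFs use at most $11m+3$ arguments, so we can reserve two unused arguments for each of the $3m/2$ edges. For an edge $e$, let $\tau_e$ be the permutation that swaps $e^0$ with $e^1$, swaps the two arguments reserved for $e$, and flips $a(e)$ in the arguments $(t,a)$ at both ends of $e$. It is a product of ten transpositions, hence even. The $\tau_e$ commute, and each argument is moved by at most three of them. Moreover $\tau_ev_c=v_{c'}$, where $c'$ differs from $c$ exactly at the two ends of $e$.

\emph{Supports.} Let $k=\lfloor\min(n/4,\eta m/6)\rfloor$, so that $\binom nk\ge4^k=2^{\Omega(n)}$. Suppose that a symmetric encoding $\varphi$ has fewer than $\binom nk$ distinct subformulas. The group $\mathrm{Sym}(\uni)$ permutes these subformulas, so the stabiliser of each subformula $\psi$ has index less than $\binom nk$. By (F4), the set
\[
J(\psi)=\{e\mid\tau_e\psi\ne\psi\}
\]
has fewer than $3k\le\eta m/2$ elements.

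After deleting the edges of $J(\psi)$ from $\Gamma$, some component $C(\psi)$ has more than $m/2$ vertices. Otherwise, summing (F5) over all components would give $2|J(\psi)|\ge\eta m$. For $t,t'\in C(\psi)$, let $\pi$ be the product of the $\tau_e$ along a path from $t$ to $t'$ that avoids $J(\psi)$. Then
\begin{equation}\label{eq:move}
\pi\psi=\psi\quad\text{and}\quad\pi v_t=v_{t'}.
\end{equation}
In particular, $\psi$ has the same truth value at all $v_t$ with $t\in C(\psi)$.

\emph{Induction.} We show that, for every subformula $\psi$, this common value is the value of $\psi$ at $v_0$. This is immediate for constants. It passes from $\psi$ to $\lnot\psi$, since $J(\lnot\psi)=J(\psi)$.

Let $\psi$ be a variable. The valuations $v_0$ and $v_t$ differ only on variables of the form $\att{(t,a)}{o}$. So $\psi$ distinguishes $v_0$ from $v_t$ for at most one $t$, while $C(\psi)$ has at least two vertices.

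Let $\psi$ be a disjunction. For each disjunct $\chi$, the sets $C(\psi)$ and $C(\chi)$ intersect, as both have more than $m/2$ vertices. Suppose first that $v_0\models\chi$ for some disjunct $\chi$, and pick $t\in C(\psi)\cap C(\chi)$. By induction $v_t\models\chi$, and so $v_t\models\psi$.

Conversely, suppose that $v_t\models\chi$ for some $t\in C(\psi)$ and some disjunct $\chi$. Pick $t'\in C(\psi)\cap C(\chi)$ and take $\pi$ as in \eqref{eq:move}. Then $\pi\chi$ is a disjunct of $\psi$, and $v_{t'}\models\pi\chi$. Since $\pi$ commutes with every $\tau_e$, we have $J(\pi\chi)=J(\chi)$, so $t'\in C(\pi\chi)$. By induction $v_0\models\pi\chi$, and so $v_0\models\psi$. Conjunctions are treated in the same way, with truth and falsity exchanged.

It follows that $\varphi$ has the same value at $v_0$ and at some $v_t$, which is a contradiction. Hence $S_\sigma(n)\ge\binom nk=2^{\Omega(n)}$.
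\end{proof}

\end{document}
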